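# ON THE MINIMAX COST OF MONTE CARLO MAXIMUM LIKELIHOOD AND THE EXPONENTIALIZATION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** To apply the Stochastic Approximation EM (SAEM) algorithm outside the curved exponential family, one often replaces the parameter by a Gaussian latent variable of variance $\sigma^2$. Debavelaere and Allassonnière observed that this "exponentialization" forces a compromise between bias and speed. We determine the best possible compromise. We consider all algorithms that access the latent distribution through $T$ exact posterior draws, under adaptively chosen log-concave priors. The parameter has dimension $m$ and the sample size is $n$. The normalized log-likelihood is assumed to be strongly concave, with $\beta\ge3$ bounded derivatives, on a known region containing its global maximum. The missing information is at most $\Lambda n$, with $1\le\Lambda\le\infty$. Writing $\rho=m/n$, and for $T$ above a logarithmic threshold, we prove that the minimax mean squared distance to the maximum likelihood estimate is, up to dimension-free constants,
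$$\min\big\{1,\ \Lambda\rho/T,\ \rho/T+(\rho^2/T)^{1-1/\beta}\big\}.$$
The last rate does not involve $\Lambda$. It is attained by a new algorithm which uses a single variance and computes no derivative. For $m\le n$, we also give an analytic likelihood on which the exponentialized SAEM cannot beat $(\rho^2/T)^{2/3}$ with any deterministic schedule of variances and step sizes.

**Mathematics Subject Classification.** 62L20, 62C20, 65C05.

*Keywords and phrases:* Expectation maximization, curved exponential family, missing information, minimax rate, bias reduction.

## 1. INTRODUCTION

Many statistical models, mixed effects models among them, explain the data through variables that are never observed. Fitting such a model means maximizing an incomplete likelihood
$$g(\psi)=\int f(z,\psi)\,\mu(dz),\qquad \psi\in\mathbb R^m,$$
where $z$ is latent, $f$ is the complete likelihood, and the observations are fixed and left out of the notation.

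The Expectation Maximization (EM) algorithm [7] does this by integrating $\log f$ against the conditional law of $z$. When the integral is not available, it is replaced by simulations. This leads to the Monte Carlo EM [18], to the SAEM [6] and to stochastic gradient methods [2]. All of them draw $z$ with the parameter held fixed, and they deteriorate when $z$ carries much more information on $\psi$ than the data do.

The convergence theorem of [6] also requires $f$ to be a curved exponential family. Kuhn and Lavielle [14] enforce this by treating $\psi$ as a latent variable with law $\mathcal N(\bar\psi,\sigma^2I)$ and estimating $\bar\psi$. Debavelaere and Allassonnière [5] showed that this exponentialization displaces the maximum, and bounded the displacement by $O(\sqrt\sigma)$ in the nondegenerate case. They found numerically that a small $\sigma$ stalls the algorithm, and suggested decreasing $\sigma$ in stages. Their work raises two questions. What is the best accuracy for a given number of simulations? Can it be reached by tuning $\sigma$?

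The same Gaussian perturbation underlies iterated filtering [12]. Doucet, Jacob and Rubenthaler [9] showed that it estimates the score with bias $O(\sigma^2)$, which gives a mean squared error of order $T^{-2/3}$ with $T$ simulations. They also noted that combining two variances reduces the bias to $o(\sigma^2)$. These results concern particular estimators.

Minimax rates are known for a different problem, optimization from noisy function values. There, the exponent $1-1/\beta$ is due to Polyak and Tsybakov [16], and the dependence on the dimension is studied in [1, 15, 19]. Those methods choose the law of their perturbations, so they can cancel its moments with a kernel. In our problem no value of $g$ is observed, and the perturbation $\psi-\bar\psi$ is produced by the model, from an unknown law.

In this paper, we answer both questions for likelihoods that are smooth and strongly concave on a known region containing their global maximum, with cost measured in exact posterior draws. We obtain the minimax error up to constants, jointly in the budget, the dimension, the sample size and the missing information (Theorem 3.1). We do the same at a prescribed small variance, for unrestricted missing information and at most $e^m$ draws (Theorem 3.2). When the missing information is large, there is a wide range of budgets on which exponentialization beats, in the worst case, every algorithm that simulates $z$ at fixed parameter values.

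A counter example then shows that, for $\beta\ge4$, no deterministic schedule makes the exponentialized SAEM optimal (Theorem 4.1). Finally, we construct an optimal algorithm. It keeps $\sigma$ fixed and reduces the bias by occasionally moving the center of the prior far beyond the last draw.

## 2. PRESENTATION OF THE FRAMEWORK

We write $g=e^{n\ell}$, where $n\ge1$ plays the role of the sample size, and we set $\rho=m/n$. The Euclidean norm is $|\cdot|$, the closed ball of radius $R$ centered at $0$ is $B_R$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.1. Exponentialization process

In the exponentialized model with center $x$, the conditional law of $\psi$ given the data is
$$\pi_{x,\sigma}(d\psi)\propto g(\psi)\exp\Big(-\frac{|\psi-x|^2}{2\sigma^2}\Big)d\psi .$$
We exponentialize all the parameters. With variances $\sigma_k^2$ and step sizes $\gamma_k\in[0,1]$, the SAEM iterates:

- *Simulation.* Draw $\psi_k\sim\pi_{\bar\psi_k,\sigma_k}$, jointly with the latent variable.
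- *Approximation and maximization.* Set
$$\bar\psi_{k+1}=\bar\psi_k+\gamma_k(\psi_k-\bar\psi_k).\tag{2.1}$$

The variance is constant in [14] and decreases in stages in [5].

### 2.2. Hypotheses

Fix an integer $\beta\ge3$, a number $L\ge2$ and $\Lambda\in[1,\infty]$. We consider the models $(f,\mu)$ satisfying the following conditions.

- **(H1)** The function $\ell$ is of class $C^\beta$ on a neighborhood of $B_3$. On $B_3$, its derivatives of orders $2,\dots,\beta$ have operator norm at most $L$.
- **(H2)** The maximum of $\ell$ over $\mathbb R^m$ is attained at a point $\psi^*\in B_1$, and $\nabla^2\ell\preceq-\frac12I$ on $B_1$.
- **(H3)** If $\Lambda<\infty$, then for every $\psi\in B_1$, under the law $f(z,\psi)\mu(dz)/g(\psi)$, the complete score $\nabla_\psi\log f(z,\psi)$ exists almost surely, has mean $n\nabla\ell(\psi)$, and has covariance $\preceq\Lambda nI$.

The covariance in (H3) is the missing information. When $\Lambda=\infty$, no regularity is required of $f$, whose support may for instance depend on $\psi$. Outside $B_3$, we only require $g\le g(\psi^*)$.

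The letters $c,C$ denote positive constants that depend only on $\beta$ and $L$, and $a\asymp b$ means $cb\le a\le Cb$. We fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, and set $\omega(v)=\chi(|v|^2)$. By the chain rule, the derivatives of such a radial cutoff are bounded in operator norm independently of $m$.

### 2.3. Simulation algorithms

A *simulation algorithm with budget $T$* knows $f$ and the constants above. At each of at most $T$ rounds, it chooses a prior $\nu_k$ on $\mathbb R^m$, as a measurable function of the past and of independent randomness. It then receives
$$(z_k,\psi_k)\sim\frac{f(z,\psi)\,\mu(dz)\,\nu_k(d\psi)}{\int g\,d\nu_k},\tag{2.2}$$
or nothing if the denominator vanishes. It has no other access to $\mu$. At the end it returns a point $\hat\psi$.

Dirac priors give the Monte Carlo EM, the usual SAEM and stochastic gradient methods with any preconditioner. Gaussian priors give (2.1). Between draws, the algorithm may differentiate, reweight or maximize the functions $f(z_k,\cdot)$ at no cost.

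We study
$$R_T=\inf_{\text{algorithms}}\ \sup_{\text{models satisfying (H1)–(H3)}}\mathbb E|\hat\psi-\psi^*|^2,$$
where all log-concave priors are allowed, including degenerate ones. We write $R_T^{\rm Dirac}$ when only Dirac priors are allowed, and $R_T(\sigma)$ when only the priors $\mathcal N(x,\sigma^2I)$, $x\in\mathbb R^m$, are allowed.

## 3. SMALLEST ACHIEVABLE DISTANCE TO THE MAXIMUM LIKELIHOOD

In this section, we state the main theorems, explain their rates and prove the lower bounds. The upper bounds are proved in Section 4.

### 3.1. Minimax error

**Theorem 3.1.** *For all $m,n\ge1$, all $\Lambda\in[1,\infty]$ and all $T\ge C\log(2+1/\rho)$,*
$$R_T\asymp\min\Big\{1,\ \frac{\Lambda\rho}{T},\ \frac\rho T+\Big(\frac{\rho^2}{T}\Big)^{1-1/\beta}\Big\},\qquad R_T^{\rm Dirac}\asymp\min\Big\{1,\frac{\Lambda\rho}T\Big\}.$$

**Theorem 3.2.** *There is $c_0\in(0,1)$, depending only on $\beta$ and $L$, with the following property. Assume that $\Lambda=\infty$, that $\sigma^2\le c_0/\max(m,n)$ and that $C\log(2+1/\rho)\le T\le e^m$. Then*
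$$R_T(\sigma)\asymp\min\Big\{1,\ (m\sigma^2)^{\beta-1}+\frac{m}{n^2\sigma^2T}\Big\}.$$
*The upper bound also holds for $T>e^m$. For $T\le e^m$, the lower bound $c(m\sigma^2)^{\beta-1}$ remains valid when all Gaussian priors with covariance $\succeq\sigma^2I$ are allowed.*

**Remark 3.3.** As long as $R_T\ll1$, Dirac priors are suboptimal exactly when $\Lambda\gg1$ and $T\ll\Lambda^\beta\rho^{2-\beta}$. The models used in the lower bound are themselves curved exponential families. Exponentialization can therefore help even when the complete likelihood already has the form required by the SAEM.

**Remark 3.4.** A squared error of order $1/n$ corresponds to a loss of order one in log-likelihood. Apart from the logarithmic threshold, the budget needed to reach it is of order
$$\min\big\{\Lambda m,\ m+m^2n^{-(\beta-2)/(\beta-1)}\big\}.$$
Thus $O(m)$ draws suffice uniformly in the missing information if and only if $m=O(n^{(\beta-2)/(\beta-1)})$.

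**Remark 3.5.** The proof uses the log-concavity of the priors only for the term $\rho/T$. When $T\ge\rho^{2-\beta}$ this term is dominated, and the estimate of $R_T$ holds with arbitrary priors.

### 3.2. Heuristics

Suppose that $n\sigma^2$ is small and that $x$ is near $\psi^*$. A draw $\psi\sim\pi_{x,\sigma}$ then lies at distance about $h=\sigma\sqrt m$ from $x$. The vector $(\psi-x)/(n\sigma^2)$ estimates the average of $\nabla\ell$ under $\pi_{x,\sigma}$, with variance about $\rho^2/h^2$. In general this average differs from $\nabla\ell(x)$ by a term of order $h^2$, which is the bias studied in [5].

Only part of this bias is unavoidable. A modification of $\ell$ inside a ball of radius $ch$ is hard to detect, since the draws rarely fall there. By (H1), such a modification moves the maximum by at most order $h^{\beta-1}$. This suggests a squared error $h^{2\beta-2}+\rho^2/(h^2T)$, and optimizing under the constraint $h^2\le\rho$ gives the last rate of Theorem 3.1.

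### 3.3. Lower bounds

We will use the following estimate twice. Let $X$ have density proportional to $e^{-U}$ on $\mathbb R^m$, with $U$ strongly convex and $\nabla^2U\preceq KI$. Then
$$\mathbb P(|X|\le h)\le(eKh^2/m)^{m/2}.\tag{3.1}$$
Indeed, expanding $U$ at its minimum bounds the density by $(K/2\pi)^{m/2}$, and the volume of $B_h$ is at most $(2\pi eh^2/m)^{m/2}$.

The proof below perturbs a quadratic function inside one ball common to all coordinates. A shared localization of this kind appears in [19] for noisy function values. Here we must also prevent the latent variable from revealing the perturbation.

*Proof of the lower bounds in Theorems 3.1 and 3.2.* The class of models increases with $\Lambda$. It is therefore enough to treat $\Lambda<\infty$ and to let $\Lambda\to\infty$ in (3.3) below.

**First step: a family of likelihoods.** Let $h\in(0,1]$ and $b(\psi)=\psi\,\omega(\psi/h)$. The map $b$ is the identity on $B_{h/2}$ and vanishes outside $B_h$. It satisfies $|b|\le h$ and $\|D^jb\|_{\rm op}\le C_1h^{1-j}$ for $1\le j\le\beta$, where $C_1\ge1$ depends only on $\beta$. Set $c_1=1/(4C_1)$ and
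$$\ell_u(\psi)=-\tfrac12|\psi|^2+\langle u,b(\psi)\rangle,\qquad|u|\le c_1h^{\beta-1}.$$
The derivatives of orders $2,\dots,\beta$ of the second term have norm at most $1/4$. In particular, $-\frac32I\preceq\nabla^2\ell_u\preceq-\frac12I$ on $\mathbb R^m$. Since $|u|<h/2$, we have $\nabla\ell_u(u)=0$. Hence (H1) and (H2) hold with $\psi^*=u$.

**Second step: the latent variable.** Let $\tau=\Lambda/(C_1^2n)$. For $z\in\mathbb R^m$, put
$$f(z,\psi)=\exp\Big(-\frac n2|\psi|^2+n\langle z,b(\psi)\rangle-\frac{n^2\tau}2|b(\psi)|^2\Big),\qquad\mu_u=\mathcal N(u,\tau I).$$
The function $f$ does not depend on $u$, and $\int f(z,\psi)\mu_u(dz)=e^{n\ell_u(\psi)}$. Given $\psi$, the latent variable has law $\mathcal N(u+n\tau b(\psi),\tau I)$. The complete score is
$$-n\psi+n\,Db(\psi)^{\top}\big(z-n\tau b(\psi)\big).$$
Its mean is $n\nabla\ell_u(\psi)$, and its covariance is at most $n^2\tau C_1^2I=\Lambda nI$. Hence (H3) holds.

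**Third step: the information in the draws.** Let $V_h$ be the supremum of $\operatorname{tr}\operatorname{Cov}(b(\psi))$ under (2.2), over all $u$ and all allowed priors. Fix an algorithm, which we may assume to use all $T$ rounds. With respect to the case $u=0$, the law of its whole history has density
$$\mathcal L_u=\prod_{k=1}^T\exp\Big(\frac{\langle u,z_k\rangle}\tau-\frac{|u|^2}{2\tau}\Big)\frac{\int e^{n\ell_0}d\nu_k}{\int e^{n\ell_u}d\nu_k}.$$
This density is positive and smooth in $u$, and
$$\nabla_u\log\mathcal L_u=\sum_{k=1}^T\Big[\frac{z_k-u-n\tau b(\psi_k)}\tau+n\Big(b(\psi_k)-\mathbb E_u[b(\psi_k)\mid\text{past}]\Big)\Big].$$
The brackets are martingale differences. Given the past and $\psi_k$, the first term of each bracket has law $\mathcal N(0,I/\tau)$, so it is orthogonal to the second. Consequently,
$$\mathbb E_u\nabla_u\log\mathcal L_u=0,\qquad\mathbb E_u|\nabla_u\log\mathcal L_u|^2\le T(m/\tau+n^2V_h).\tag{3.2}$$

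We now apply the argument of van Trees [11]. Let $a=c_1h^{\beta-1}/\sqrt m$, and draw $u$ from the density $w(u)=\prod_ia^{-1}\cos^2(\pi u_i/2a)$ on $[-a,a]^m$. This density satisfies $\mathbb E|\nabla\log w|^2=m\pi^2/a^2$. Integrating by parts in $u$ for each history gives
$$\mathbb E\big\langle\hat\psi-u,\ \nabla_u\log(\mathcal L_uw)\big\rangle=m.$$
By the Cauchy–Schwarz inequality and (3.2),
$$\mathbb E|\hat\psi-u|^2\ge\frac{m^2}{T(m/\tau+n^2V_h)+m\pi^2/a^2}\ge c\min\Big\{h^{2\beta-2},\ \frac{\Lambda\rho}T,\ \frac{\rho^2}{TV_h}\Big\}.\tag{3.3}$$

**Fourth step: proof for Theorem 3.1.** For Dirac priors we have $V_h=0$, and we take $h=1$.

For arbitrary priors we have $V_h\le h^2$. The choice $h=\min\{1,(\rho^2/T)^{1/(2\beta)}\}$ gives the lower bound
$$c\min\{1,\ \Lambda\rho/T,\ (\rho^2/T)^{1-1/\beta}\}.$$

For a log-concave prior, the law of $\psi$ is $(n/2)$-strongly log-concave on the affine hull of its support. Under a $\kappa$-strongly log-concave law, the Brascamp–Lieb inequality [3] gives $\operatorname{Var}\varphi\le\kappa^{-1}\mathbb E|\nabla\varphi|^2$. Applied to each coordinate of $b$, it yields $V_h\le2C_1^2\rho$. Taking $h=1$ and using $\Lambda\ge1$, we get $R_T\ge c\min\{1,\rho/T\}$. The larger of these last two bounds has the announced order.

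**Fifth step: proof for Theorem 3.2.** For the priors $\mathcal N(x,\sigma^2I)$, the same inequality gives $V_h\le C_1^2m\sigma^2$. With $h=1$, we obtain
$$R_T(\sigma)\ge c\min\{1,\ m/(n^2\sigma^2T)\}.$$

Now allow all Gaussian priors with covariance $\succeq\sigma^2I$. Since $n\sigma^2\le1$, estimate (3.1) applies to $\psi$ with $K=3/\sigma^2$. For $h^2=m\sigma^2/(3e^3)$, it gives $V_h\le h^2e^{-m}$. As $T\le e^m$ and $h^2\le\min(1,\rho)$,
$$\frac{\rho^2}{TV_h}\ge\frac{\rho^2}{h^2}\ge h^2\ge h^{2\beta-2}.$$
Hence (3.3) gives the lower bound $c(m\sigma^2)^{\beta-1}$. $\square$

## 4. A COUNTER EXAMPLE AND AN OPTIMAL ALGORITHM

### 4.1. The exponentialized SAEM with an arbitrary schedule

We first show that the recursion (2.1) cannot exploit smoothness beyond the third derivative, even with averaging.

**Theorem 4.1.** *Let $m\le n$. There is a real analytic, strongly concave $\ell$ satisfying (H1) and (H2), and a starting point $\bar\psi_0\in B_1$, with the following property. For all $T\ge1$, all deterministic sequences $\sigma_k>0$ and $\gamma_k\in[0,1]$, and every deterministic convex combination $\hat\psi$ of the iterates $\bar\psi_0,\dots,\bar\psi_T$ of (2.1),*
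$$\mathbb E|\hat\psi-\psi^*|^2\ge c(\rho^2/T)^{2/3}.$$

**Remark 4.2.** This covers the staged decrease of [5], run with exact draws. Reaching a squared error of order $1/n$ then requires $T\ge cm^2/\sqrt n$. For $m=n^{2/3}$ this is $n^{5/6}$, whereas $O(n^{2/3})$ draws suffice when $\beta=4$, by Remark 3.4.

*Proof.* Let $e_1$ be the first basis vector. Set $\bar\psi_0=e_1$ and
$$q(\psi)=\frac{|\psi|^2}{1+|\psi|^2},\qquad\zeta(\psi)=\langle e_1,\psi\rangle\,q(\psi),\qquad\ell(\psi)=-\tfrac12|\psi|^2+\delta\zeta(\psi).$$
By restricting $\zeta$ to lines, one sees that its derivatives of orders $2,\dots,\beta$ are bounded on $\mathbb R^m$ independently of $m$. Choose $\delta>0$, depending only on $\beta$, so that those of $\delta\zeta$ have norm at most $1/2$. Then (H1) and (H2) hold with $\psi^*=0$. From $\nabla\zeta=q\,e_1+2\langle e_1,\psi\rangle\psi/(1+|\psi|^2)^2$, we get
$$\langle e_1,\nabla\zeta\rangle\ge q,\qquad|\nabla\zeta|\le3q.\tag{4.1}$$

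**First step: a linear representation.** Define
$$U_k(\psi)=\frac{|\psi-\bar\psi_k|^2}{2\sigma_k^2}-n\ell(\psi),\qquad\xi_k=\frac{\nabla U_k(\psi_k)}n,\qquad s_k=\frac{n\sigma_k^2}{1+n\sigma_k^2}.$$
Rearranging the definition of $\xi_k$ gives $\psi_k-\bar\psi_k=s_k(\delta\nabla\zeta(\psi_k)+\xi_k-\bar\psi_k)$. Thus
$$\bar\psi_{k+1}=(1-\gamma_ks_k)\bar\psi_k+\gamma_ks_k\big(\delta\nabla\zeta(\psi_k)+\xi_k\big).$$
There are therefore deterministic nonnegative weights $w_*,w_0,\dots,w_{T-1}$, of sum one, such that
$$\hat\psi=w_*e_1+\delta\sum_kw_k\nabla\zeta(\psi_k)+S,\qquad S=\sum_kw_k\xi_k.\tag{4.2}$$

**Second step: size of the noise.** Given the past, $\psi_k$ has density proportional to $e^{-U_k}$, and $\frac n{2s_k}I\preceq\nabla^2U_k\preceq\frac{3n}{2s_k}I$. Under such a density, integration by parts gives
$$\mathbb E\nabla U=0,\qquad\mathbb E|\nabla U|^2=\mathbb E\Delta U,\qquad\mathbb E|\nabla U|^4=\mathbb E\big[|\nabla U|^2\Delta U+2\langle\nabla U,\nabla^2U\,\nabla U\rangle\big].$$
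So the $\xi_k$ are martingale differences, with $\mathbb E|\xi_k|^2\ge\rho/(2s_k)$ and $\mathbb E|\xi_k|^4\le7\rho^2/s_k^2$.

Let $V=\rho\sum_kw_k^2/s_k$. Then $\mathbb E|S|^2\ge V/2$. Burkholder's inequality for Hilbert-valued martingales [4] gives
$$\|S\|_4^2\le9\Big\|\sum_kw_k^2|\xi_k|^2\Big\|_2\le CV.$$
Since $\mathbb E|S|^2\le(\mathbb E|S|)^{2/3}(\mathbb E|S|^4)^{1/3}$, we deduce that $\mathbb E|S|\ge c\sqrt V$.

**Third step: size of the bias.** By (3.1), we have $|\psi_k|^2>\rho s_k/(6e)$ with probability at least $1/2$. Since $\rho s_k\le1$, it follows that $\mathbb Eq(\psi_k)\ge c\rho s_k$. Put $\varepsilon=\mathbb E|\hat\psi|$. Taking the expectation of the first coordinate of (4.2) and using (4.1), we obtain
$$\varepsilon\ge w_*+\delta\sum_kw_k\mathbb Eq(\psi_k)\ge c\rho\sum_kw_ks_k.$$
The second inequality of (4.1) then yields
$$c\sqrt V\le\mathbb E|S|\le\varepsilon+w_*+3\delta\sum_kw_k\mathbb Eq(\psi_k)\le4\varepsilon.$$
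If $w_*\ge1/2$, then $\varepsilon\ge1/2$ and we are done. Otherwise $\sum_kw_k\ge1/2$, and the Cauchy–Schwarz and Hölder inequalities give
$$\varepsilon^3\ge c\rho^2\Big(\sum_kw_ks_k\Big)\Big(\sum_k\frac{w_k^2}{s_k}\Big)\ge c\rho^2\Big(\sum_kw_k^{3/2}\Big)^2\ge\frac{c\rho^2}T.$$
We conclude with $\mathbb E|\hat\psi|^2\ge\varepsilon^2$. $\square$

### 4.2. Construction of a new algorithm

We now keep $\sigma$ fixed, and write $t=n\sigma^2$ and $h=\sigma\sqrt m$. Let $r=\beta-2$ and $A=\beta4^\beta$. For $0\le i\le r$, set
$$\lambda_i=1+iA,\qquad a_i=\prod_{0\le j\le r,\ j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$
By Lagrange interpolation, $P(0)=\sum_ia_iP(\lambda_i)$ for every polynomial $P$ of degree at most $r$. Because $\lambda_1,\dots,\lambda_r$ are far from $0$, their weights are small. For $i\ge1$,
$$|a_i|\le\frac1{iA}\prod_{1\le j\le r,\ j\ne i}\frac{j+1}{|j-i|}=\frac1A\binom{r+1}{i+1},\qquad\text{so that}\qquad2r|a_i|\le2^{-\beta}.\tag{4.3}$$

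The idea is to extrapolate along the line through the center $x$ and the draw $\psi=x+D$:
$$\nabla\ell(x)\approx a_0\nabla\ell(x+D)+\sum_{i\ge1}a_i\nabla\ell(x+\lambda_iD).$$
This holds for each value of $D$, so the law of $D$ need not be known. The mean of $\nabla\ell(x+D)$ is estimated by $D/t$, by the integration by parts identity used in [9]. The remaining terms are again values of $\nabla\ell$, with small weights, and can be estimated recursively.

We carry out the recursion by a random walk of von Neumann–Ulam type [10]. Summing a Neumann series along a Markov chain to reduce a bias is also the principle of the bootstrap chains of [13].

**The estimator $G(x)$.** Start from $x_0=x\in B_1$ and $W_0=1$. For $j=0,1,\dots$:

- *Simulation.* If $x_j\notin B_2$, stop. Otherwise draw $\psi_j\sim\pi_{x_j,\sigma}$ and set $D_j=\psi_j-x_j$.
- *Over-relaxation.* With probability $1/2$, stop. Otherwise draw $i$ uniformly in $\{1,\dots,r\}$, and set $x_{j+1}=x_j+\lambda_iD_j$ and $W_{j+1}=2ra_iW_j$.

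Return $G(x)=\frac{a_0}t\sum_jW_jD_j$, where the sum runs over the draws made. On average, at most two draws are used.

**Theorem 4.3.** *Assume (H1), (H2) and $\sigma^2\le c_0/\max(m,n)$, with $c_0$ small enough depending on $\beta$ and $L$. Then, for every $x\in B_1$,*
$$|\mathbb EG(x)-\nabla\ell(x)|\le C\big(h+t|\nabla\ell(x)|\big)^{\beta-1},\qquad\mathbb E|G(x)|^2\le C\Big(\frac m{n^2\sigma^2}+|\nabla\ell(x)|^2\Big).$$

At $x=\psi^*$, the bias is thus of order $(\sigma\sqrt m)^{\beta-1}$, while the variance bound keeps the order it has for one uncorrected draw.

Let $\Gamma$ be the product of $\nabla\ell$ and a fixed smooth radial cutoff, equal to $1$ on $B_{5/2}$ and to $0$ outside $B_3$. Since $|\nabla\ell|\le4L$ on $B_3$, the map $\Gamma$ and its derivatives up to order $\beta-1$ are bounded by $C$ on $\mathbb R^m$. The following lemma is proved in Appendix A.

**Lemma 4.4.** *Under the hypotheses of Theorem 4.3, let $x\in B_2$, $\psi\sim\pi_{x,\sigma}$, $D=\psi-x$ and $p=\beta+1$. Then*
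$$\|D\|_p\le C\big(h+t|\Gamma(x)|\big),\qquad\big|t^{-1}\mathbb ED-\mathbb E\Gamma(x+D)\big|\le Ch^{\beta-1}.$$

The constants in this lemma and in the next proof do not increase when $c_0$ is reduced.

*Proof of Theorem 4.3.*

**First step: an equation verified by the gradient.** Apply Taylor's formula to $\lambda\mapsto\Gamma(x+\lambda v)$. Since the weights are exact on polynomials of degree $r$, we have for all $x,v\in\mathbb R^m$
$$\Big|\Gamma(x)-\sum_{i=0}^ra_i\Gamma(x+\lambda_iv)\Big|\le C|v|^{\beta-1}.$$
Take $v=D$, take expectations and use Lemma 4.4. For every $x\in B_2$, this gives
$$\Gamma(x)=\frac{a_0}t\mathbb ED+\sum_{i=1}^ra_i\mathbb E\Gamma(x+\lambda_iD)+\eta(x),\qquad|\eta(x)|\le C\big(h+t|\Gamma(x)|\big)^{\beta-1}.\tag{4.4}$$

**Second step: moments of the walk.** Let $E_j$ be the event that $\psi_j$ is drawn. Extend the sequences to all indices by setting every undefined $D_j$ and $W_j$ to zero and keeping $x_j$ at its last value. Then $E_j=\{W_j\ne0,\ x_j\in B_2\}$, and $|W_j|\le2^{-\beta j}$ by (4.3).

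Put $s=h+t|\nabla\ell(x)|$ and $u_j=\|x_j-x\|_p$. We apply Lemma 4.4 conditionally on the past. As $\Gamma$ is Lipschitz,
$$\|D_j\|_p\le C\big\|h+t|\Gamma(x_j)|\big\|_p\le C(s+tu_j).$$
For $c_0$ small, it follows that $u_{j+1}\le u_j+\lambda_r\|D_j\|_p\le2u_j+Cs$. Since $u_0=0$,
$$u_j+\|D_j\|_p+\big\|h+t|\Gamma(x_j)|\big\|_p\le C2^js.\tag{4.5}$$
By Minkowski's inequality,
$$\|G(x)\|_2\le\frac Ct\sum_j2^{-\beta j}2^js\le\frac{Cs}t.$$
Since $h^2/t^2=m/(n^2\sigma^2)$, this is the second assertion.

**Third step: telescoping.** On $E_j$, the conditional expectation of $W_{j+1}\Gamma(x_{j+1})$ given $\psi_j$ and the past is
$$W_j\sum_{i\ge1}a_i\Gamma(x_j+\lambda_iD_j).$$
Applying (4.4) at $x_j$ on this event, we obtain
$$\mathbb E[W_j\Gamma(x_j)]-\mathbb E[W_{j+1}\Gamma(x_{j+1})]=\frac{a_0}t\mathbb E[W_jD_j]+\mathbb E[\mathbf 1_{E_j}W_j\eta(x_j)]+\mathbb E[\mathbf 1_{x_j\notin B_2}W_j\Gamma(x_j)].$$
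By Markov's inequality, $\mathbb P(x_j\notin B_2)\le\mathbb P(|x_j-x|>1)\le u_j^{\beta-1}$. By (4.4) and (4.5), each of the last two terms therefore has norm at most
$$C2^{-\beta j}(2^js)^{\beta-1}=C2^{-j}s^{\beta-1}.$$
We sum over $j\ge0$. The left-hand side sums to $\Gamma(x)=\nabla\ell(x)$. The first term on the right sums to $\mathbb EG(x)$, the series being absolutely convergent by the second step. This proves the first assertion. $\square$

### 4.3. Upper bounds

It remains to insert $G$ in a stochastic approximation. Let $\Pi$ be the projection onto $B_1$. Starting from $\bar\psi_0=0$, the algorithm iterates
$$\bar\psi_{k+1}=\Pi\big(\bar\psi_k+\gamma_kG(\bar\psi_k)\big),\tag{4.6}$$
with fresh randomness at each step. The next lemma is standard, and its two-phase step sizes follow [17].

**Lemma 4.5.** *Assume (H1) and (H2). Let $G$ be any random map such that, for some $\varepsilon,V\ge0$, some $K\ge1$ and all $x\in B_1$,*
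$$|\mathbb EG(x)-\nabla\ell(x)|\le\varepsilon+\tfrac18|x-\psi^*|,\qquad\mathbb E|G(x)|^2\le V+K|x-\psi^*|^2.$$
*For $N\ge1$, set $N'=\lfloor N/2\rfloor$, $j_k=32K+(k-N')_+$ and $\gamma_k=8/j_k$. Then the iterates (4.6) satisfy*
$$\mathbb E|\bar\psi_N-\psi^*|^2\le16\varepsilon^2+128V/N+4e^{-N'/(16K)}.$$

*Proof.* For $x\in B_1$, we have $\langle x-\psi^*,\nabla\ell(x)\rangle\le-\frac12|x-\psi^*|^2$ and $\varepsilon|x-\psi^*|\le\frac18|x-\psi^*|^2+2\varepsilon^2$. Hence
$$\langle x-\psi^*,\mathbb EG(x)\rangle\le-\tfrac14|x-\psi^*|^2+2\varepsilon^2.$$
The projection does not increase the distance to $\psi^*$, and $K\gamma_k\le1/4$. So $\alpha_k=\mathbb E|\bar\psi_k-\psi^*|^2-16\varepsilon^2$ satisfies
$$\alpha_{k+1}\le(1-2/j_k)\alpha_k+64V/j_k^2.$$
Since $(j-1)/j^2\le1/(j+1)$, induction gives
$$\alpha_k\le4(1-2/j_0)^{\min(k,N')}+64V/j_k.$$
We conclude with $j_N\ge N/2$. $\square$

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Returning $0$ gives an error at most $1$. Moreover, the condition $T\ge C\log(2+1/\rho)$, with $C$ large, makes each term $e^{-cT}$ below at most a constant times $\rho/T$.

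**First step: Dirac priors.** If $\Lambda<\infty$, draw $z$ at the parameter $x$ and use $n^{-1}\nabla_\psi\log f(z,x)$ in place of $G(x)$. By (H3), Lemma 4.5 applies with $\varepsilon=0$, $V=\Lambda\rho$, $K=L^2$ and $N=T$. The error is at most $C\Lambda\rho/T$.

**Second step: a fixed variance.** Now use the estimator of Section 4.2. On $B_1$, we have $|\nabla\ell(x)|\le L|x-\psi^*|\le2L$. After reducing $c_0$, Theorem 4.3 therefore gives the hypotheses of Lemma 4.5 with
$$\varepsilon=Ch^{\beta-1},\qquad V=\frac{Cm}{n^2\sigma^2},\qquad K=C.$$

Run $N=\lfloor T/4\rfloor$ iterations, and return $0$ if they require more than $T$ draws. The numbers of draws in the iterations are bounded by independent geometric variables $J_k\ge1$ of parameter $1/2$. Since $\mathbb E(4/3)^{J_k}=2$,
$$\mathbb P\Big(\sum_{k<N}J_k>4N\Big)\le\big(2\,(3/4)^4\big)^N\le e^{-cT}.$$
As $n\sigma^2\le1$, we have $\rho/T\le m/(n^2\sigma^2T)$. The error is therefore at most
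$$C\Big((m\sigma^2)^{\beta-1}+\frac m{n^2\sigma^2T}\Big).\tag{4.7}$$
This completes the proof of Theorem 3.2.

**Third step: choice of the variance.** If $\rho^2>T$, the last rate in Theorem 3.1 exceeds $1$ and there is nothing more to prove. Otherwise, take
$$m\sigma^2=c_0\min\{\rho,\ (\rho^2/T)^{1/\beta}\}.$$
Then $\sigma^2\le c_0/\max(m,n)$, and (4.7) is at most $C\big(\rho/T+(\rho^2/T)^{1-1/\beta}\big)$. Choosing the best of the three algorithms completes the proof of Theorem 3.1. $\square$

**Remark 4.6.** Suppose that each draw comes from a Markov chain and is, given the past, within total variation distance $\epsilon$ of its target. The outputs above lie in $B_1$, so a coupling shows that their errors increase by at most $4T\epsilon$.

## 5. CONCLUSION

Under (H1)–(H3), we have determined up to constants how accurately the maximum likelihood estimate can be computed from $T$ posterior draws with log-concave priors, once $T$ exceeds a logarithmic threshold. The compromise observed in [5] has two parts. The first is intrinsic and is described by Theorem 3.2. The second comes from the SAEM update. No deterministic schedule removes it, but over-relaxed draws at a single variance do. In the worst case, the better of this corrected algorithm and a plain stochastic gradient is optimal, whenever any algorithm improves in order on the initial localization.

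Our measure of cost has limits. It does not count the time needed to produce a draw, which may be larger under a Gaussian prior than under a Dirac prior. It does not cover analytic integration of the latent variable, nor sampling from powers of the likelihood as in [8]. The constants have not been optimized and grow quickly with $\beta$, and we have not tested the algorithm numerically.

## APPENDIX A. PROOF OF LEMMA 4.4

Recall that $t\le c_0$, $h^2\le c_0$ and $p=\beta+1$. Adding a constant to $\ell$, we may assume that $\ell(\psi^*)=0$.

### A.1 First step: tails

We have $g\le1$ everywhere and, by Taylor's formula at $\psi^*$, $g\ge e^{-8Ln}$ on $B_3$. Let $Z\sim\mathcal N(0,I)$. Since $\mathbb P(|\sigma Z|\le1)\ge1-h^2\ge1/2$, the law of $D$ has density at most $2e^{8Ln}$ with respect to that of $\sigma Z$. We use the three bounds
$$|Z|^p\le Ce^{|Z|^2/8},\qquad\mathbf 1_{|\sigma Z|>1/2}\le e^{|Z|^2/8-1/(32\sigma^2)},\qquad\mathbb Ee^{|Z|^2/4}=2^{m/2}\le e^{m/2}.$$
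For $c_0$ small, they give
$$\mathbb E\big[|D|^p\mathbf 1_{|D|>1/2}\big]\le C\sigma^p\exp\Big(\frac{8Lt+h^2/2-1/32}{\sigma^2}\Big)\le C\sigma^p.\tag{A.1}$$

### A.2 Second step: the mean

On $B_1$, the density of $D$ is proportional to $\exp(n\ell(x+v)-|v|^2/2\sigma^2)$. For every $C^1$ vector field $F$ supported in $B_1$, integration by parts gives
$$\mathbb E\big\langle F(D),\ D-t\nabla\ell(x+D)\big\rangle=\sigma^2\,\mathbb E\operatorname{div}F(D).\tag{A.2}$$
Taking for $F$ the product of $\omega$ and each basis vector, we get
$$\mathbb E[\omega(D)D]=t\,\mathbb E[\omega(D)\nabla\ell(x+D)]+\sigma^2\,\mathbb E\nabla\omega(D).$$
When $|D|\le1/2$, we have $\omega(D)=1$, $\nabla\omega(D)=0$ and $\nabla\ell(x+D)=\Gamma(x+D)$. By (A.1),
$$|\mathbb ED-t\,\mathbb E\Gamma(x+D)|\le C\,\mathbb E\big[(1+|D|)\mathbf 1_{|D|>1/2}\big]\le C\sigma^{\beta+1}.$$
Dividing by $t\ge\sigma^2$ and using $\sigma\le h$ proves the second inequality of the lemma.

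### A.3 Third step: the moments

Take $F(v)=\omega(v)|v|^{p-2}v$. Since $\langle\nabla\omega(v),v\rangle\le0$, we have $\operatorname{div}F(v)\le pm\,\omega(v)|v|^{p-2}$. On $B_1$, we also have
$$\langle v,\nabla\ell(x+v)\rangle\le|v||\Gamma(x)|+L|v|^2.$$
Let $Q=(\mathbb E[\omega(D)|D|^p])^{1/p}$. By (A.2) and Hölder's inequality,
$$Q^p\le t|\Gamma(x)|Q^{p-1}+tLQ^p+ph^2Q^{p-2}.$$
For $tL\le1/2$, this implies $Q\le2t|\Gamma(x)|+\sqrt{2p}\,h$. Finally, (A.1) gives $\|D\|_p\le Q+C\sigma$, which proves the first inequality. $\square$
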